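# Packing Half of the Optimum into a Submodular Knapsack of Unknown Reasonable Capacity

Claude

*Autonomous unpublished manuscript*

Suppose that weighted items, valued by a monotone submodular function, must be ordered before the capacity of a knapsack is known. They are then packed in this order, and packing ends at the first item that does not fit. A capacity is called reasonable if it is at least the largest item weight. Münch, Raach, and de Vries (2024) constructed an order that secures a fraction $0.357\ldots$ of the optimal value for every reasonable capacity.

We prove that every instance has an order that secures $\frac12$ for every reasonable capacity. This is best possible, even for modular functions and even if adaptivity and discarding are permitted.

Our construction takes exponential time, and we show that exceeding $0.495$ without discarding requires superpolynomially many value queries. With a quadratic number of queries we obtain the factor $(3-\sqrt5)/2=0.381\ldots$. Finally, if arbitrary capacities are admitted, there is an instance in which no fixed order secures $0.48$, even with discarding.

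**Keywords:** *Submodular maximization, knapsack, unknown capacity, universal policy, query complexity.*

## 1. Introduction.

Many selection problems with diminishing returns, such as covering and facility location, ask for a set of maximum submodular value within a budget. If work has to start before the budget is settled, then the planner must decide on an order rather than a set. We determine how much this costs in the worst case, provided that each item is affordable on its own.

**Definition 1.** *An **instance** $(I,f,w)$ consists of a set $I$ of $n$ items with weights $w_i>0$ and a monotone submodular function $f\colon 2^I\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ and $f(\{i\})>0$ for $i\in I$. We write*
$$w(X)\coloneqq\sum_{i\in X}w_i,\qquad f(i\mid X)\coloneqq f(X\cup\{i\})-f(X),\qquad b\coloneqq\max_{i\in I}w_i .$$
*By $\mathrm{Opt}^B$ we denote a most valuable set of weight at most $B$. A capacity $B$ is **reasonable** if $B\ge b$.*

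The positivity assumptions lose nothing, since weightless items can be packed first and worthless items last. Our terminology follows Münch et al. (2024).

**Definition 2.** *A **universal policy** is a permutation $N=(N_1,\dots,N_n)$ of $I$. Packing **without discarding** yields the longest prefix of $N$ of weight at most $B$; its value is $g^N(B)$. Packing **with discarding** scans all of $N$ and adds each item that still fits; the resulting value is $h^N(B)$. The **robustness factor** of $N$ is*
$$\inf_{B\ge b}\frac{g^N(B)}{f(\mathrm{Opt}^B)}.$$

An *adaptive* policy also discards, and it may choose each item in view of which earlier items did fit. In every model, an item that is tried and fits stays in the knapsack.

Without discarding, no constant guarantee is possible for arbitrary capacities (Navarra and Pinotti 2017). For reasonable capacities, the main theorem of Münch et al. (2024) provides a universal policy that matches the greedy algorithm of Wolsey (1982). Its robustness factor is therefore at least $\omega\coloneqq1-e^{-\beta}=0.357\ldots$, where $e^\beta=2-\beta$.

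### 1.1. Results.

Our main result replaces $\omega$ by the optimal constant: *every instance has a universal policy with robustness factor at least $\frac12$* (Theorem 1). A known family of modular instances shows that no deterministic policy, adaptive or not, can guarantee more. Hence, for reasonable capacities, submodular functions are no worse than modular ones, and neither adaptivity nor discarding improves the worst case.

This policy is found by exhaustive search. In polynomial time we achieve the robustness factor $\alpha\coloneqq(3-\sqrt5)/2=0.381\ldots$ (Theorem 2). The same construction gives a polynomial-time adaptive policy with guarantee $\alpha$ for arbitrary capacities (Corollary 2). All our guarantees compare with the optimum. We do not claim to dominate Wolsey's algorithm at each individual capacity.

Two further theorems show that the restrictions in the main result are needed.

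- With polynomially many value queries, the robustness factor $0.495$ cannot be guaranteed (Theorem 3).
- For arbitrary capacities, a universal policy cannot guarantee $0.48$, even with discarding (Theorem 4). In that setting, submodular functions are strictly worse than modular ones.

### 1.2. Further related work.

For a known capacity, Sviridenko (2004) achieved the factor $1-1/e$ in polynomial time. By Nemhauser and Wolsey (1978), polynomially many value queries cannot give more.

For modular functions and an unknown capacity, Navarra and Pinotti (2017) obtained $\frac12$ without discarding for reasonable capacities. Disser et al. (2017) obtained $\frac12$ by a universal policy with discarding for all capacities, and proved this optimal. Megow and Mestre (2013) gave an approximation scheme for the best order without discarding in a given modular instance.

For submodular functions and arbitrary capacities, Kawase et al. (2019) gave a deterministic adaptive policy with guarantee $0.06\ldots$ and a randomized universal policy with discarding with guarantee $0.11\ldots$. Klimm and Knaack (2022) raised the deterministic adaptive guarantee to $\omega$. For unit weights, Bienkowski et al. (2026) showed that an order with guarantee $1/1.373$ always exists. Like our main construction, theirs uses exact optimization to select a target set by a ratio of value to size.

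| Capacities and policy | Running time | Earlier guarantee | Our guarantee | Upper bound |
|---|---|---|---|---|
| reasonable; universal, no discarding | unrestricted | $\omega$ | $\frac12$ (Thm. 1) | $\frac12$ (Prop. 1) |
| reasonable; universal, no discarding | polynomial | $\omega$ | $0.381$ (Thm. 2) | $0.495$ (Thm. 3) |
| arbitrary; adaptive | polynomial | $\omega$ | $0.381$ (Cor. 2) | $\frac12$ (Prop. 1) |
| arbitrary; universal, discarding | unrestricted | – | – | $0.48$ (Thm. 4) |

Table 1: Bounds for deterministic policies and monotone submodular functions. Proposition 1 is due to Disser et al. (2017).

### 1.3. Outline.

Section 2 collects two properties of greedy orders. Section 3 proves the main result and its optimality. Section 4 treats polynomial time, and Section 5 treats universal policies for arbitrary capacities. The proof of the query lower bound is deferred to the Appendix.

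## 2. Greedy continuations.

Both of our constructions use the greedy rule, possibly started from a nonempty set.

**Definition 3.** *Let $P_0\subseteq I$. A **greedy continuation** of $P_0$ is an order $(S_1,\dots,S_m)$ of $I\setminus P_0$ such that, with $P_j\coloneqq P_0\cup\{S_1,\dots,S_j\}$,*
$$\rho_j\coloneqq\frac{f(S_j\mid P_{j-1})}{w_{S_j}}=\max_{i\in I\setminus P_{j-1}}\frac{f(i\mid P_{j-1})}{w_i}\qquad(1\le j\le m).$$

The next facts are standard (Nemhauser et al. 1978; Wolsey 1982).

**Lemma 1.** *Every greedy continuation satisfies $\rho_1\ge\dots\ge\rho_m\ge0$ and*
$$f(\mathrm{Opt}^B)\le f(P_{j-1})+\rho_jB\qquad\text{for all }B\ge0,\ 1\le j\le m.\tag{1}$$

*Proof.* Submodularity and the choice of $S_j$ give $\rho_{j+1}\le f(S_{j+1}\mid P_{j-1})/w_{S_{j+1}}\le\rho_j$. Monotonicity and submodularity give
$$f(\mathrm{Opt}^B)\le f(P_{j-1})+\sum_{i\in\mathrm{Opt}^B\setminus P_{j-1}}f(i\mid P_{j-1}),$$
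and each summand is at most $\rho_jw_i$. □

## 3. An optimal robustness factor for reasonable knapsack capacities.

### 3.1. Choosing the initial set.

A prefix $X$ of a policy has to serve all capacities up to the point where the next item fits, and this point may be as large as $w(X)+b$. We therefore select the initial set by a ratio that includes a charge for unused capacity.

**Definition 4.** *The **padded weight** of $X\subseteq I$ is*
$$c(X)\coloneqq w(X)+\max\{b,\,w(X)\}.$$
*Let $\lambda\coloneqq\max_{X\subseteq I}f(X)/c(X)$. An inclusion-minimal set attaining this maximum is called a **core**.*

If $B\ge b$, then every set of weight at most $B$ has padded weight at most $2B$. Thus,
$$f(\mathrm{Opt}^B)\le2\lambda B\qquad\text{for all reasonable }B.\tag{2}$$

Charging $\max\{b,w(X)\}$ instead of just $b$ forces a core to be small. It splits into at most two parts, each of which fits into every reasonable knapsack.

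**Lemma 2.** *If $Y$ is a core with $w(Y)>b$, then some $z\in Y$ satisfies $w(Y\setminus\{z\})<b$.*

*Proof.* As $w(Y)>b$, we have $f(Y)=2\lambda w(Y)$. Submodularity yields
$$\sum_{z\in Y}f(z\mid Y\setminus\{z\})\le f(Y)=2\lambda\sum_{z\in Y}w_z.$$
Hence some $z\in Y$ has $f(z\mid Y\setminus\{z\})\le2\lambda w_z$, that is, $f(Y\setminus\{z\})\ge2\lambda w(Y\setminus\{z\})$. If $w(Y\setminus\{z\})\ge b$, the right-hand side equals $\lambda c(Y\setminus\{z\})$. Then $Y\setminus\{z\}$ attains the ratio $\lambda$, contrary to the minimality of $Y$. □

**Algorithm 1:**

Input: An instance $(I,f,w)$.
Output: A universal policy $N$.

1. Determine a core $Y$.
2. If $w(Y)\le b$, let $A\leftarrow Y$.
3. Otherwise, choose $z$ as in Lemma 2 and let $A$ be the more valuable of $Y\setminus\{z\}$ and $\{z\}$.
4. Return the items of $A$ in any order, followed by those of $Y\setminus A$ in any order, followed by a greedy continuation of $Y$.

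Line 1 can be carried out by inspecting all subsets of $I$. The other lines need $O(n^2)$ evaluations of $f$.

**Theorem 1.** *For every instance and every reasonable capacity $B$, the policy $N$ returned by Algorithm 1 satisfies*
$$g^N(B)\ \ge\ \max\left\{\tfrac12,\ 1-e^{-(1-b/B)}\right\}f(\mathrm{Opt}^B).$$
*In particular, its robustness factor is at least $\frac12$.*

The second term shows that the guarantee tends to $1-1/e$ for large capacities.

*Proof.* Let $F\coloneqq f(\mathrm{Opt}^B)$. The argument depends on whether the core fits.

*Case 1: $B<w(Y)$.* Then $w(Y)>b$, so $f(Y)=2\lambda w(Y)$ and $A$ is chosen in Line 3. Since $w(A)\le b\le B$, all of $A$ is packed. Submodularity gives $f(Y)\le f(Y\setminus\{z\})+f(\{z\})\le2f(A)$. By (2),
$$g^N(B)\ge f(A)\ge\lambda w(Y)>\lambda B\ge\tfrac12F.$$
Moreover, $B<w(Y)<2b$ by Lemma 2. So the second term of the maximum is below $1-e^{-1/2}<\frac12$.

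*Case 2: $B\ge w(Y)$.* We use the notation of Definition 3 with $P_0=Y$. The packed set is $P_j$ for some $j\ge0$, and we may assume $P_j\ne I$. Because $S_{j+1}$ does not fit,
$$B<w(P_j)+b.\tag{3}$$
Put $\rho\coloneqq\rho_{j+1}$. We have $f(Y)=\lambda c(Y)\ge\lambda(w(Y)+b)$, and $\rho_1,\dots,\rho_j\ge\rho$ by Lemma 1. Together with (3), this gives
$$f(P_j)\ge\lambda\bigl(w(Y)+b\bigr)+\rho\bigl(w(P_j)-w(Y)\bigr)\ge\min\{\lambda,\rho\}\,B.$$
If $\lambda\le\rho$, then (2) yields $F\le2\lambda B\le2f(P_j)$. If $\rho<\lambda$, then (1) yields $F\le f(P_j)+\rho B\le2f(P_j)$. This proves the factor $\frac12$.

For the second term, we show by induction on $i\le j$ that
$$F-f(P_i)\le Fe^{-w(P_i)/B}.$$
For $i=0$, this follows from $f(Y)\ge2\lambda w(Y)\ge Fw(Y)/B$. For $i\ge1$, inequality (1) gives $\rho_i\ge(F-f(P_{i-1}))/B$, so
$$F-f(P_i)\le\left(1-\frac{w_{S_i}}B\right)\bigl(F-f(P_{i-1})\bigr).$$
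Since $0\le1-w_{S_i}/B\le e^{-w_{S_i}/B}$, the induction is complete. Taking $i=j$ and applying (3) finishes the proof. □

### 3.2. Optimality of the factor.

The matching upper bound comes from Disser et al. (2017). They state it for arbitrary capacities, so we repeat their argument to confirm that it uses only reasonable ones.

**Proposition 1.** *(Disser et al. 2017) For every $\delta>0$ there is a modular instance in which every deterministic policy, even an adaptive one, packs a value below $(\frac12+\delta)f(\mathrm{Opt}^B)$ for some reasonable capacity $B$.*

*Proof.* Let $u_1=u_2=1,u_3=2,\dots$ be the Fibonacci numbers. For $n\ge3$, give item $i\in\{1,\dots,n\}$ the weight $u_n+u_i-1$ and the value $n+i$. Then $b=2u_n-1$. Let $i$ be the item tried first; it fits under every reasonable capacity.

If $i\le2$, take $B=b$. No second item fits, and comparison with item $n$ gives a ratio of at most $(n+2)/(2n)$.

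If $i\ge3$, take $B=2u_n+u_i-2\ge b$. Again no second item fits, whereas the items $i-1$ and $i-2$ fit together. The ratio is at most $(n+i)/(2n+2i-3)$.

Both bounds tend to $\frac12$ as $n\to\infty$, uniformly in $i$. □

Combining Theorem 1 and Proposition 1, we obtain:

**Corollary 1.** *The largest robustness factor that universal policies can guarantee on all instances is exactly $\frac12$.*

## 4. Computing universal policies in polynomial time.

### 4.1. Improving on the factor $\omega$.

Münch et al. (2024) take the greedy order and move one item to its front, namely the last one that is worth more than all its predecessors together. Such swaps go back to Disser et al. (2017) and Navarra and Pinotti (2017). We also move a single item, but we select it by comparing its predecessors with the upper bounds (1).

Let $\varphi\coloneqq(1+\sqrt5)/2$. Then
$$\alpha=\varphi^{-2},\qquad1-\alpha=\varphi-1=\varphi^{-1},\qquad\alpha^{-1}=1+\varphi.$$

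**Definition 5.** *Let $(S_1,\dots,S_n)$ be a greedy continuation of $P_0=\emptyset$. For $1\le k\le n$, put*
$$U_k\coloneqq\min_{1\le i\le k}\bigl(f(P_{i-1})+\rho_i\,w(P_k)\bigr).$$
*The item $S_k$ is **critical** if $f(P_{k-1})<\alpha U_k$.*

The item $S_1$ is always critical, since $U_1=f(\{S_1\})>0$.

**Algorithm 2:**

Input: An instance $(I,f,w)$.
Output: A universal policy $N$.

1. Compute a greedy continuation $(S_1,\dots,S_n)$ of $\emptyset$.
2. Let $k$ be the largest index such that $S_k$ is critical.
3. Return $N=(S_k,S_1,\dots,S_{k-1},S_{k+1},\dots,S_n)$.

**Theorem 2.** *Algorithm 2 uses $O(n^2)$ value queries and arithmetic operations. Its policy $N$ satisfies $g^N(B)\ge\alpha f(\mathrm{Opt}^B)$ for all $B\ge w_{N_1}$, and hence for all reasonable capacities.*

*Proof.* The complexity bound is immediate. Let $k$ be the index chosen in Line 2.

*Case 1: $B\ge w(P_k)$.* The packed set is $P_l$ for some $l\ge k$, and we may assume $l<n$. Then $B<w(P_{l+1})$, so $f(\mathrm{Opt}^B)\le U_{l+1}$ by (1). As $S_{l+1}$ is not critical, $f(P_l)\ge\alpha U_{l+1}$.

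*Case 2: $w_{S_k}\le B<w(P_k)$.* For some $j\in\{1,\dots,k-1\}$, the packed set is $P_{j-1}\cup\{S_k\}$ and the item $S_j$ does not fit. Rescale weights and values so that $w(P_k)=1$ and $U_k=1$, and abbreviate
$$v\coloneqq f(P_{k-1}),\quad a\coloneqq f(P_{j-1}),\quad s\coloneqq w_{S_j},\quad t\coloneqq w_{S_k},\quad\rho\coloneqq\rho_k.$$
Submodularity gives $g^N(B)\ge a+\rho t$. From (1), $B<t+w(P_{j-1})+s$, and $\rho\,w(P_{j-1})\le a$, we get
$$f(\mathrm{Opt}^B)\le v+\rho t+a+\rho s.$$
Since $\alpha^{-1}=1+\varphi$, it suffices to prove
$$\varphi a+\rho(\varphi t-s)\ge v.\tag{4}$$

As $S_k$ is critical, $v<\alpha$. The normalization implies $\rho_i\ge1-f(P_{i-1})$ for $i\le k$. In particular, $\rho_j\ge1-a$, and $\rho_i\ge1-v>1/\varphi$ for all $i\le k$. Therefore,
$$\alpha>v=\sum_{i<k}\rho_iw_{S_i}\ge(1-a)s+\frac{1-t-s}{\varphi}.$$
Multiplying by $\varphi^2$ and using $\varphi^2-\varphi=1$, we obtain
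$$\varphi t-s>\frac1\varphi-\varphi^2as.$$
The right-hand side is positive, because $a\le v<\varphi^{-2}$ and $s\le v/\rho_j<1/\varphi$. With $\rho>1/\varphi$, it follows that
$$\varphi a+\rho(\varphi t-s)\ge\varphi a+\alpha-\varphi as\ge\alpha>v.$$
This is (4). □

Theorem 2 only requires that the first item fits. We can thus reuse the reduction by which Münch et al. (2024, Algorithm 5) pass to adaptive packing.

**Corollary 2.** *There is a deterministic polynomial-time adaptive policy that packs a value of at least $\alpha f(\mathrm{Opt}^B)$ for every capacity $B\ge0$.*

*Proof.* Run Algorithm 2 and try $N_1$. If it fits, continue along $N$ without discarding. If it does not, delete it and start over with the remaining items, if there are any. Every deleted item is heavier than $B$, so the optimal value is unchanged, and Theorem 2 applies to the final instance. □

### 4.2. The factor $\frac12$ needs superpolynomially many queries.

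Since $\frac12<1-1/e$, the lower bound for a known capacity does not rule out an efficient version of Theorem 1. The next result does. The algorithm receives the items and weights and accesses $f$ by value queries.

**Theorem 3.** *Let $d\ge110$ be an integer and $n=3\cdot10^8d^2$. Consider a possibly randomized algorithm that computes a universal policy with at most $2^d$ value queries. Then there is an instance with $n$ items on which, with probability at least $1-2^{1-d}$, the returned policy has robustness factor below $0.495$.*

Guaranteeing $0.495$ without discarding therefore takes $2^{\Omega(\sqrt n)}$ queries. The proof is in the Appendix.

The instance hides a valuable set among many light items, in the manner of Nemhauser and Wolsey (1978). We add heavy items, each worth slightly less than half of the hidden set. A policy cannot begin with a heavy item. Without finding the hidden set, it also never collects enough value to wait for a heavy item later.

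## 5. Universal policies under an arbitrary unknown knapsack capacity.

For modular functions, discarding makes the assumption $B\ge b$ unnecessary (Disser et al. 2017). One might hope that Theorem 1 extends in the same way, but it does not.

We start from items of nearly equal weight, as in Proposition 1. We then add three lighter items whose order is dictated by the small capacities. For one large capacity, that order fills the knapsack with a redundant item.

**Theorem 4.** *There is an instance with a weighted coverage function such that every universal policy $N$ satisfies $h^N(B)<0.48\,f(\mathrm{Opt}^B)$ for some capacity $B$, not necessarily reasonable.*

*Proof.* Let $D\coloneqq2^{1001}$. The items are as follows.

| Item | $r$ | $y_0$ | $y_1$ | $x_v$ for $v\in\{380,\dots,1000\}$ |
|---|---|---|---|---|
| Weight | $2$ | $D$ | $D+1$ | $D+2^v$ |
| Value | $87$ | $182$ | $380$ | $v$ |

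The items $r,y_0,y_1$ cover three different elements, of the stated values. The item $x_v$ covers the element of $y_{v\bmod2}$ and a private element, whose value is chosen so that $f(\{x_v\})=v$.

Suppose that $h^N(B)\ge0.48f(\mathrm{Opt}^B)$ for all $B$. We examine four capacities.

For $B=D$, exactly the earlier of $r$ and $y_0$ is packed. Since $87<0.48\cdot182$, the item $y_0$ precedes $r$.

For $B=D+1$, exactly the earliest of $r,y_0,y_1$ is packed. Since $182<0.48\cdot380$, these items appear in the order $y_1,y_0,r$.

For $B=D+2^{1000}<2D$, the policy packs $N_1\ne r$ and, besides it, at most $r$. The optimal value is at least $1000$, so $f(\{N_1\})\ge480-87=393$. Hence $N_1=x_v$ for some $v\ge393$.

Finally, let $p\coloneqq v\bmod2$ and $B=w_{x_v}+w_{y_p}$. After $x_v$, no other item $x_u$ fits. By the order of $y_1,y_0,r$, the next item to be packed is $y_p$. It fills the knapsack and adds no value, so $h^N(B)=v$.

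On the other hand, the items $x_{v-1},x_{v-2},r$ have total weight $2D+3\cdot2^{v-2}+2\le B$. They cover pairwise disjoint sets, so their value is $2v+84$. Thus
$$\frac{h^N(B)}{f(\mathrm{Opt}^B)}\le\frac v{2v+84}\le\frac{1000}{2084}<0.48,$$
a contradiction. □

## 6. Conclusion.

For monotone submodular functions and reasonable capacities, the best guarantee of a deterministic policy is exactly $\frac12$, and a fixed order attains it without discarding.

We have not determined the best robustness factor achievable in polynomial time. It lies between $0.381$ and $0.495$ in the value oracle model. Algorithm 2 only rearranges the greedy order, so a natural next step is to insert additional light items before a heavy one. For universal policies with discarding and arbitrary capacities, we have proved only that the best guarantee is below $0.48$.

## A. Appendix.

### A.1. Proof of Theorem 3.

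*The instances.* Put $\varepsilon\coloneqq10^{-4}$, $k\coloneqq d/\varepsilon$, and $q\coloneqq e^{-1/k}$. Let $I$ be the disjoint union of three sets $H,L,M$ of $k^2$ items each. The items of $H\cup L$ have weight $1/k$, and those of $M$ have weight $1$. Thus $b=1$.

For integers $0\le j\le k$, define
$$\pi(j)\coloneqq\begin{cases}q^j&\text{if }j\le d,\\ q^d\bigl(1-(j-d)(1-q)\bigr)&\text{if }j>d.\end{cases}$$
We have $\pi(j)\ge0$ because $1-q\le1/k$, and $\pi(j)\le q^j$ by Bernoulli's inequality. The decrements $\pi(j)-\pi(j+1)=q^{\min\{j,d\}}(1-q)$ are positive and non-increasing in $j$.

For $C\subseteq H$ with $|C|=k$ and for $X\subseteq H$, let
$$\psi_C(X)\coloneqq\min\bigl\{1-\varepsilon,\ 1-\pi(|X\cap C|)\,q^{|X\setminus C|}\bigr\},\qquad\psi_0(X)\coloneqq\min\bigl\{1-\varepsilon,\ 1-q^{|X|}\bigr\}.$$
Consider $\psi_C$ before truncation at $1-\varepsilon$, and let $j=|X\cap C|$. Adding a new item of $C$ to $X$ gains $(\pi(j)-\pi(j+1))q^{|X\setminus C|}$. Adding a new item of $H\setminus C$ gains $\pi(j)(1-q)q^{|X\setminus C|}$. Both gains are nonnegative and do not increase as $X$ grows. Truncation preserves monotone submodularity, so $\psi_C$ is monotone and submodular. The same then holds for
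$$f_C(X)\coloneqq\psi_C(X\cap H)+0.24\,w(X\cap L)+0.494\,|X\cap M|\qquad(X\subseteq I).$$
Define $f_0$ in the same way from $\psi_0$.

For $j\ge d$ we have $1-\pi(j)\ge(j-d)(1-q)$ and $1-q\ge\frac1k-\frac1{2k^2}$. This gives
$$f_C(X)\ge w(X)-2\varepsilon\qquad\text{for all }X\subseteq C,\tag{5}$$
the case $|X|<d$ being trivial.

*The set $C$ stays hidden.* Choose $C$ uniformly at random and fix $X\subseteq H$. If $|X|\ge10k$, then $q^{|X|}\le e^{-10}<\varepsilon$, so $\psi_C(X)=\psi_0(X)=1-\varepsilon$. If $|X|<10k$, the two values can differ only when $|X\cap C|>d$. A fixed set of $d$ items lies in $C$ with probability at most $k^{-d}$. Hence this event has probability at most
$$\binom{10k}{d}k^{-d}\le\left(\frac{10e}d\right)^d\le4^{-d}.$$

Fix the random choices of the algorithm and run it on $f_0$. Let $N$ be its output, and let $P$ be the set of items that precede the first item of $M$ in $N$. With probability at least $1-(2^d+1)4^{-d}\ge1-2^{1-d}$, the functions $f_C$ and $f_0$ agree on all queried sets and on $P$. In that event, the algorithm also returns $N$ on $f_C$.

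We show that $N$ then has robustness factor below $0.495$ for $f_C$. Averaging over the random choices of the algorithm yields a single set $C$ as required.

*A bad capacity.* Let $t\coloneqq w(P)\le2k$. If $t=0$, take $B=1$. The packed value is $0.494$, which is less than $0.495(1-2\varepsilon)\le0.495f_C(C)$.

Now let $t>0$ and take $B\coloneqq t+1-1/k$. This capacity is reasonable, and the packed set is exactly $P$. We have
$$f_C(P)=f_0(P)\le1-e^{-w(P\cap H)}+0.24\,w(P\cap L).$$
The tangent inequality $1-e^{-x}\le1-s+s\ln s+sx$, applied with $s=0.5$ and with $s=0.24$, gives
$$f_C(P)\le\min\{0.1535+0.5\,t,\ \ 0.4175+0.24\,t\}.\tag{6}$$

Write $t=j+\tau$ with an integer $j\ge0$ and $\tau\in\{\frac1k,\frac2k,\dots,1\}$. The following two sets have weight exactly $B$:

- the set $C$, together with $j$ items of $M$ and $k\tau-1$ items of $L$;
- $j+1$ items of $M$, together with $k\tau-1$ items of $C$.

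By (5) and $1/k\le\varepsilon$, the optimal value $F$ for $f_C$ and capacity $B$ satisfies
$$F\ge0.494\,j-3\varepsilon+\max\{1+0.24\,\tau,\ \ 0.494+\tau\}.\tag{7}$$

If $j=0$, the second term in (7) and the first bound in (6) give
$$0.495F\ge0.244+0.495\,\tau>0.1535+0.5\,\tau\ge f_C(P).$$

If $j\ge1$, we average the two terms in (7) with coefficients $0.675$ and $0.325$. This yields $F\ge0.83525+0.494\,j+0.487\,\tau$. By the second bound in (6),
$$0.495F\ge0.4134+0.2445\,j+0.241\,\tau>0.4175+0.24\,(j+\tau)\ge f_C(P).$$
In every case, the packed value is below $0.495$ times the optimal value. □
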